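# Certifying Robustness in Multi-Layer Random ReLU Networks: Bottlenecks and a 5/3 Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a gaussian ReLU network of constant depth, the adversarial example nearest to an input $x\in\mathbb R^d$ lies at distance of order $\|x\|/\sqrt d$. We ask when an efficient algorithm can prove that none lies nearer. The answer depends on how wide each layer is compared with its bottleneck, the narrowest layer up to that point. If no width exceeds the $5/3$ power of its bottleneck, a spectral algorithm certifies the true radius up to a factor $1-o(1)$. For wider layers it certifies an explicit smaller radius. Assume that the planted sparse vector problem is hard and, for very wide layers, that continuous LWE is hard. Then the exponent of this radius is the best one valid at all constant depths. In particular, $5/3$ cannot be increased. For networks alternating between widths $d$ and $d^\kappa$, we also find the critical $\kappa$ for each number of wide layers. It is $2,\ 20/11,\ 190/109,\dots$, decreasing to $5/3$. The algorithm rests on a certificate that a random subspace contains no sparse vector, which works up to the conjectured threshold for detecting one.

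## 1 Introduction and Main Result

Adversarial examples [SZS+14] are already present at initialization. Daniely and Schacham [DS20] proved this for random ReLU networks with rapidly shrinking widths, Bubeck et al. [BCGT21] for two layers, and Bartlett, Bubeck and Cherapanamjeri [BBC21] for any constant depth. Later work covers other activations [MoW22] and convolutional networks [DM26]. The explanation in [BBC21] is that the network is almost linear on a ball around the input. This also implies that no adversarial example is much closer than the one found by a gradient step.

These two conclusions have a different status. An adversarial example can be checked by evaluating the network. The absence of a closer one is proved using exponentially large nets, which gives no efficient way to check it for a given network. Such verification is NP-hard in the worst case [KBD+17, WZC+18], and stays hard after a worst-case network is randomly perturbed [Sol26]. Convex relaxations are loose in experiments, even at initialization [SYZ+19]. In this paper we study how much of the robustness of a random network *any* efficient algorithm can certify.

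We use the model of [BBC21]. Let $d_0=d$ and $d_{\ell+1}=1$, and define
$$f(x)=W_{\ell+1}\sigma(W_\ell\cdots\sigma(W_1x)),\qquad \sigma(t)=\max\{t,0\},$$
where the matrices $W_i\in\mathbb R^{d_i\times d_{i-1}}$ have independent $\mathcal N(0,1/d_{i-1})$ entries. The depth is fixed, $d\to\infty$, and the hidden widths lie between two fixed positive powers of $d$. The *bottleneck* of layer $i$ is $m_i=\min_{0\le j\le i}d_j$. Fix $x$ with $\|x\|=\sqrt d$ and set
$$\operatorname{rad}=\inf\{\|y-x\|: f(x)f(y)\le0\}.$$
In probability, this radius is bounded above [BBC21, Theorem 1.1] and away from zero (Lemma C.2).

A *verifier* is a polynomial-time algorithm that reads $x$ and the weights and outputs a number $V$, with $V\le\operatorname{rad}$ for **every** choice of weights. We work with exact real arithmetic. The main result applies to all the architectures above.

**Theorem 1.1.** *Let*
$$R=\min_{1\le i\le\ell}\ \min\left\{1,\ \left(\frac{m_i^5}{d_i^3}\right)^{1/8},\ \frac{m_i}{\sqrt{d_i}}\right\}.$$
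*There is a deterministic verifier such that, with probability $1-o(1)$,*
$$V\ge(1-o(1))\min\{\operatorname{rad},\,R\log d\}.$$
*In particular, if $d_i\le m_i^{5/3}$ for every $i$, then $V=(1-o(1))\operatorname{rad}$ with probability $1-o(1)$.*

We also prove a converse. If the widths alternate between $d$ and $d^\kappa$, then
$$R=\begin{cases}1,&1\le\kappa\le5/3,\\ d^{(5-3\kappa)/8},&5/3\le\kappa\le3,\\ d^{1-\kappa/2},&\kappa\ge3.\end{cases}$$
Under the hardness assumptions of Section 3, for every $\kappa>5/3$ and $\varepsilon>0$ there is a constant depth at which no verifier certifies more than $d^\varepsilon R$ (Theorem 3.3). Theorem 3.4 gives the exact exponent at each depth, throughout a range that contains the phase transition. The true radius is of order one in all these networks.

The exponent $5/3$ comes from an amplifier that can be hidden between two bottlenecks. Consider layers of widths $d,k,d$, and choose $N$ of the middle neurons. Give a fraction $p$ of them components of size $p^{-1/2}$ along a secret incoming direction and a secret outgoing direction. With the variance suitably compensated, this is believed to be undetectable when $N\ll(dp)^2$.

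A perturbation of length $\rho$ along the first secret moves these special neurons by about $\tau=\rho/\sqrt{dp}$. If $N\ll\tau k$, we can choose all $N$ neurons to sit about $\tau$ below their thresholds. Then only special neurons switch on, and they emit a perturbation of length $\rho N/\sqrt{dk}$ along the second secret. For $\rho=1$, the two constraints allow $N$ up to $k^{4/5}$. The gain therefore exceeds one precisely when $k>d^{5/3}$, and such amplifiers can be placed in series.

To prove Theorem 1.1 we must exclude any better amplifier. The main step (Lemma 2.2) certifies, for an $n\times\nu$ gaussian matrix and all sets $S$ of rows, that
$$\|G_S\|^2\lesssim\nu+\sqrt{|S|\,(n+\nu\sqrt n)}.$$
The $2\to4$ norm certificate [BBH+12] gives $\sqrt{|S|(n+\nu^2)}$, which is too weak for us when $n<\nu^2$. See [dKNS20] for other sparse eigenvalue certificates. Our bound reaches the threshold that Mao and Wein [MaW21] found for detecting a sparse vector planted at random.

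Several ingredients are borrowed. The attention to bottlenecks comes from [BBC21], and gaussian conditioning was brought to this subject in [MoW22]. Rearranging a quartic form into a matrix of small norm is a device from tensor problems [HSS15, GM15]. Proving hardness of certification by undetectable planting follows [BKW20]. Goldwasser et al. [GKVZ22] applied that reasoning to robustness, using backdoors in models with one random hidden layer, and Bogdanov, Rosen and Vafa [BRV26] plant collisions in deep networks with a compressing gaussian first layer. The correlation of a ReLU with a continuous LWE signal, used in Appendix B.4, appears in [DKR23].

Some questions remain. Our lower bounds are conditional. They show that $R$ is optimal over a class of architectures, and we do not determine the exponent for every individual sequence of widths. It would also be interesting to know whether amplification through bottlenecks limits the verification of trained networks.

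## 2 Proof of Main Theorem

We write $a\lesssim b$ if $a\le(\log d)^Cb$, where $C$ depends only on the depth and the exponents bounding the widths. To *test* such an inequality is to check it with a sufficiently large fixed $C$. *High probability* means $1-o(1)$, and *overwhelming probability* means $1-d^{-\omega(1)}$. All dimensions are at most polynomial in $d$. The matrix $G_S$ consists of the rows of $G$ indexed by $S$.

### 2.1 Conditioning on the Forward Pass

Let $h_0=x$, $z_i=W_ih_{i-1}$ and $h_i=\sigma(z_i)$, and write $\mathcal F=(z_1,\dots,z_{\ell+1})$. Let $D_i=\operatorname{diag}(\mathbf 1\{z_i>0\})$, let $P_i$ be the projection onto $h_i^\perp$, and put
$$\beta_i^\top=W_{\ell+1}D_\ell W_\ell\cdots D_{i+1}W_{i+1}.$$
In each hidden layer, label the neurons so that $|z_{i,1}|\le|z_{i,2}|\le\cdots$.

**Lemma 2.1.** *With high probability, $1/\log d\le|f(x)|\le\log d$, and for all $i\in[\ell]$ and $j\in[d_i]$,*
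$$\|h_i\|\gtrsim\sqrt{d_i},\qquad\|z_i\|\lesssim\sqrt{d_i},\qquad|z_{i,j}|\gtrsim j/d_i,\qquad\|\beta_i\|_\infty\lesssim d_i^{-1/2}.\tag{1}$$
*Given $\mathcal F$ with $h_1,\dots,h_\ell\ne0$, the weights can be written in terms of independent standard gaussian matrices $G_i$ as*
$$W_i=\frac{z_ih_{i-1}^\top}{\|h_{i-1}\|^2}+\frac{G_iP_{i-1}}{\sqrt{d_{i-1}}}.\tag{2}$$

*Proof.* Given the earlier layers, $z_i$ has independent $\mathcal N(0,\|h_{i-1}\|^2/d_{i-1})$ entries and is independent of $W_iP_{i-1}$. The rest of the forward pass depends on $W_i$ only through $z_i$. This gives (2), which is unaffected by a relabeling determined by $\mathcal F$.

By induction, $\|h_i\|^2=(2^{-i}+o(1))d_i$ with high probability, and the bounds on $\|z_i\|$ and $f(x)$ follow. A union bound over sets of $j$ neurons shows that $|z_{i,j}|\le j/(d_i\log d)$ has conditional probability at most $(C/\log d)^j$. These probabilities sum to $o(1)$.

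Finally, before relabeling, propagate a coordinate vector through the product defining $\beta_i$. The vector reaching $W_t$ is independent of $W_t$. With overwhelming probability, its norm is therefore multiplied by a factor $\lesssim\sqrt{d_t/d_{t-1}}$. ∎

### 2.2 A Decomposition of the Linearization Error

For another input $y$, let $\Delta_i$ and $\delta_i$ be the changes in $z_i$ and $h_i$. Define the remainders $r_0=y-x$ and $r_i=\delta_i-D_i\Delta_i$. Unrolling $\Delta_{i+1}=W_{i+1}(D_i\Delta_i+r_i)$ gives
$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle=\sum_{i=1}^\ell\langle\beta_i,r_i\rangle.\tag{3}$$
Put $\alpha_i=\langle h_i,\delta_i\rangle/\|h_i\|^2$, so that $\Delta_{i+1}=\alpha_iz_{i+1}+W_{i+1}P_i\delta_i$. Since $P_iD_iz_i=0$, unrolling this identity gives
$$\Delta_i=\alpha_{i-1}z_i+\sum_{j<i}K_{ij}r_j,\qquad K_{ij}=W_i(P_{i-1}D_{i-1}W_{i-1})\cdots(P_{j+1}D_{j+1}W_{j+1})P_j,\tag{4}$$
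where $K_{j+1,j}=W_{j+1}P_j$.

A coordinate of $r_i$ equals that of $|z_i+\Delta_i|$ if the neuron changes sign, and is zero otherwise. So if $|\alpha_{i-1}|\le1/2$, then coordinatewise
$$0\le r_i\le\Big(\Big|\sum_{j<i}K_{ij}r_j\Big|-\frac{|z_i|}2\Big)_+.\tag{5}$$

### 2.3 Scale of the Remainder in One Layer

The following certificate is proved in Appendix A.

**Lemma 2.2.** *Let $\nu\le n$. There is a polynomial-time test, passed with overwhelming probability by a standard gaussian $G\in\mathbb R^{n\times\nu}$, such that every matrix that passes satisfies*
$$\|G_S\|^2\lesssim\nu+\sqrt{|S|\,(n+\nu\sqrt n)}\qquad\text{for all }S\subseteq[n].$$

Call $G\in\mathbb R^{k\times\nu}$ *regular* if $\|G_{[n]}\|^2\lesssim n+\nu$ for every $n\le k$, and $G_{[n]}$ passes this test whenever $\nu\le n\le k$. Regularity can be checked in polynomial time. A standard gaussian matrix is regular with overwhelming probability. Define
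$$\Phi_{k,m}(\rho)=\rho+\rho^{9/5}\frac{k^{3/10}}{\sqrt m}+\rho^2\frac{\sqrt k}m.$$

**Lemma 2.3.** *Let $G\in\mathbb R^{k\times\nu}$ be regular, let $m\le\min\{k,2\nu\}$, and suppose $|z_j|\gtrsim j/k$ for all $j$. For any $u$ with $\|u\|\le1$, put $e=\rho\nu^{-1/2}Gu$ and $r=(|e|-|z|)_+$. Then*
$$\|r\|_1\lesssim\rho^{4/3}k^{1/3}+\rho^2k/m.$$
*Moreover, for every nonempty dyadic block $I=(2^{a-1},2^a]\cap[k]$ with largest element $n$,*
$$\frac{\max\{n,m\}}k\|r_I\|^2\lesssim\Phi_{k,m}(\rho)^2.$$

*Proof.* Let $S$ be the support of $r_I$ and let $\mu=\|e_S\|^2\ge\|r_I\|^2$. On $S$ we have $|e_j|>|z_j|\gtrsim n/k$. Together with regularity, this gives
$$|S|\lesssim\mu k^2/n^2,\qquad\mu\lesssim\rho^2(1+n/\nu).\tag{6}$$
Hence $\|r_I\|_1\le\sqrt{|S|\mu}\lesssim\min\{\sqrt{n\mu},\,\mu k/n\}$. For $n\ge m$ this is $\lesssim\rho^2k/m$. For $n<m$ it is
$$\lesssim(\rho\sqrt n)^{2/3}(\rho^2k/n)^{1/3}=\rho^{4/3}k^{1/3}.$$
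Summing over the blocks proves the first claim.

If $n\le\nu$, then $\mu\lesssim\rho^2$ and the second claim is immediate. Otherwise, Lemma 2.2 and the bound on $|S|$ give
$$\mu\lesssim\rho^2+\frac{\rho^2k}{\nu n}\sqrt{\mu\,(n+\nu\sqrt n)},\qquad\text{so}\qquad\mu\lesssim\rho^2+\frac{\rho^4k^2(n+\nu\sqrt n)}{\nu^2n^2}.$$
Combining this with the second bound in (6), and using $\nu\ge m/2$, we obtain
$$\frac{n\mu}k\lesssim\rho^2+\frac{\rho^4k}{m^2}+\min\left\{\frac{\rho^2n^2}{mk},\ \frac{\rho^4k}{m\sqrt n}\right\}.$$
The minimum is at most the geometric mean with weights $1/5$ and $4/5$, which equals $\rho^{18/5}k^{3/5}/m$. Since $m\le2n$ in this case, the claim follows. ∎

### 2.4 Certifying Local Linearity

We next show that a remainder from one layer reaches each later layer in the form required by Lemma 2.3.

**Lemma 2.4.** *Let $0\le j<i\le\ell$ and $m_j\le n\le d_j$. Put $\nu=\min\{n,d_j-1,\dots,d_{i-1}-1\}\ge m_i/2$. In polynomial time one can factor the first $n$ columns of $K_{ij}$ as $GC$, with $G\in\mathbb R^{d_i\times\nu}$ and $C\in\mathbb R^{\nu\times n}$. Given $\mathcal F$, the matrix $G$ is standard gaussian, and with overwhelming probability*
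$$\|C\|^2\lesssim\frac n{\nu d_j}.\tag{7}$$

*Proof.* By (4), these columns equal $W_iH$, where $H$ has rank at most $\nu$ and range in $h_{i-1}^\perp$. The matrix $H$ is determined by $\mathcal F$ and $G_1,\dots,G_{i-1}$. Choose $Q$ with $\nu$ orthonormal columns in $h_{i-1}^\perp$ whose span contains the range of $H$. Set
$$G=\sqrt{d_{i-1}}\,W_iQ=G_iQ,\qquad C=Q^\top H/\sqrt{d_{i-1}}.$$

If $j=i-1$, then $\|H\|\le1$ and (7) holds. Otherwise, $\sqrt{d_j\cdots d_{i-2}}\,H$ is a product of independent standard gaussian matrices and fixed contractions, passing through spaces of dimensions $n,d_{j+1},\dots,d_{i-1}$. The smallest of these is $\nu$ or $\nu+1$.

Multiply outward in both directions from that smallest space. Every partial product has rank at most $\nu+1$. By Lemma C.1(a), each new gaussian factor multiplies the squared norm by $\lesssim$ its outer dimension. Thus
$$\|H\|^2\lesssim\frac{n\,d_{j+1}\cdots d_{i-1}}{\nu\,d_j\cdots d_{i-2}}=\frac{n\,d_{i-1}}{\nu\,d_j}.\qquad∎$$

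**Proposition 2.5.** *Given $\rho>0$, define $\rho_1=\rho$ and $\rho_{i+1}=\Phi_{d_i,m_i}(\rho_i)$. Suppose that, for some constant $c>0$,*
$$\mathcal E:=\sum_{i=1}^\ell\left(\rho_i^{4/3}d_i^{-1/6}+\rho_i^2\frac{\sqrt{d_i}}{m_i}\right)\le d^{-c}.$$
*Then a deterministic verifier achieves $V\ge(1-o(1))\min\{\operatorname{rad},\rho\}$ with high probability.*

*Proof.* The verifier tests (1). For every triple $(i,j,n)$ in Lemma 2.4, it also tests (7) and the regularity of $G$. All tests pass with high probability. If one fails, or if $d$ is below a suitable constant, the verifier outputs $0$.

Suppose the tests pass, and take any $y$ with $\|y-x\|\le\rho$. We prove two deterministic statements by induction on $j$.

1. $|\alpha_j|\lesssim\sqrt{\mathcal E}$.
2. The vector $r_j$ is a sum of $O(\log d)$ pieces. Each piece $v$ is supported on $[n]$ for some $m_j\le n\le d_j$, with $(n/d_j)\|v\|^2\lesssim\rho_{j+1}^2$.

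Both hold for $j=0$, with a single piece and $n=d$. Suppose they hold for all $j<i$.

By (7), each piece $v$ from an earlier layer $j$ satisfies $K_{ij}v=\nu^{-1/2}Gu$, with $G$ regular and $\|u\|\lesssim\rho_i$. Call these vectors $e^1,\dots,e^J$, where $J=O(\log d)$. By (5),
$$0\le r_i\le\frac1{2J}\sum_{a=1}^J\big(2J|e^a|-|z_i|\big)_+.$$
Apply Lemma 2.3 to each term, noting that $\Phi(\lambda\rho)\le\lambda^2\Phi(\rho)$ for $\lambda\ge1$. The restrictions of $r_i$ to the dyadic blocks then satisfy the second statement, and
$$\|r_i\|_1\lesssim\rho_i^{4/3}d_i^{1/3}+\rho_i^2d_i/m_i.\tag{8}$$
Regularity also gives $\|e^a\|^2\lesssim\rho_i^2d_i/m_i\le\mathcal Ed_i$. Hence $\|\delta_i\|\le\|\Delta_i\|\lesssim\sqrt{\mathcal Ed_i}$ by (4), which proves the first statement.

By (1), (3) and (8), the linearization error is $\lesssim\mathcal E$ throughout the ball. In particular, it is at most $\zeta=d^{-c/2}$. Put $t_\pm=(|f(x)|\pm\zeta)/\|\nabla f(x)\|$. The verifier outputs $V=\min\{\rho,t_-\}$ if $|f(x)|>\zeta$, and $0$ otherwise. If $\|y-x\|<V$, then $|f(y)-f(x)|<|f(x)|$. So $V\le\operatorname{rad}$ for every choice of weights.

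With high probability $|f(x)|\ge1/\log d$, and then $t_-=(1-o(1))t_+$. If $t_+>\rho$, this gives $V\ge(1-o(1))\rho$. If $t_+\le\rho$, a gradient step of length $t_+$ shows that $\operatorname{rad}\le t_+$, so $V\ge(1-o(1))\operatorname{rad}$. ∎

*Proof of Theorem 1.1.* Take $\rho=R\log d$. The definition of $R$ gives $\Phi_{d_i,m_i}(R)\le3R$, so $\rho_i\lesssim R$ for all $i$. Since $R\le1$,
$$R^{4/3}d_i^{-1/6}\le m_i^{-1/6},\qquad R^2\frac{\sqrt{d_i}}{m_i}\le R^{4/3}\frac{\sqrt{d_i}}{m_i}\le m_i^{-1/6}.$$
Thus $\mathcal E\lesssim m_\ell^{-1/6}$, and Proposition 2.5 applies. If $d_i\le m_i^{5/3}$ for all $i$, then $R=1$, and $\operatorname{rad}\le\log d$ with high probability by [BBC21, Theorem 1.1]. ∎

## 3 The Impact of Depth

The *alternating network with $L$ wide layers* has widths $d,k,d,k,\dots,d,k,1$, where $k=\lceil d^\kappa\rceil$ and $\ell=2L-1$. Two distributions are *indistinguishable* if every randomized polynomial-time test, allowed polynomial advice, has advantage $o(1)$.

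**Assumption 3.1 (planted sparse vector).** Fix $\eta>0$. Let $p_1,\dots,p_N\in[n^{\eta-1/2},1]$ satisfy $\sum_jp_j^{-2}\le n^{2-\eta}$. Draw a uniform $u\in\mathbb S^{n-1}$ and independent $b_j\sim\operatorname{Bernoulli}(p_j)$, and then independently draw
$$Y_j\sim\mathcal N\Big(0,\ I_n+\tfrac12(b_j/p_j-1)\,uu^\top\Big).$$
Then $(Y_j)_{j\le N}$ is indistinguishable from $N$ independent standard gaussian vectors.

When all $p_j$ equal $p$, this is the problem of detecting a Bernoulli–gaussian vector in a random subspace, in the regime $np\gg\sqrt N$ where [MaW21] gives evidence of hardness. We have added gaussian noise. This can only make detection harder, and it removes the exact structure on which lattice attacks such as [ZSWB22] rely. Allowing unequal $p_j$ is our extension, and only Theorem 3.4(b) needs it. Lemma C.3 proves the corresponding statement for low-degree polynomials, including unequal $p_j$.

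**Assumption 3.2 (continuous LWE).** Let $u\in\mathbb S^{n-1}$ be uniform, $g_j\sim\mathcal N(0,I_n)$ and $e_j\sim\mathcal N(0,1)$, all independent. Set $\phi_j=\sqrt{8\pi n}\,\langle g_j,u\rangle+e_j \bmod 2\pi$. Then polynomially many pairs $(g_j,\phi_j)$ are indistinguishable from pairs whose phases are uniform and independent of the $g_j$.

Bruna, Regev, Song and Tang [BRST21] give a quantum reduction to this problem from approximating worst-case lattice problems within polynomial factors. In their notation, our parameters are $\gamma=2\sqrt n$ and $\beta=1/\sqrt{2\pi}$.

**Theorem 3.3.** *Let $\kappa>5/3$ and $\varepsilon>0$. If $\kappa<3$, suppose Assumption 3.1 holds for equal $p_j$. If $\kappa\ge3$, suppose Assumption 3.2 holds. Then there is a constant $L$ such that, on the alternating network with $L$ wide layers, every verifier has $V\le d^\varepsilon R$ with high probability.*

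For a given depth, define
$$\gamma_L=\frac{5-3\kappa}8+\Big(\frac59\Big)^{L-1}\frac{\kappa-1}8.$$

**Theorem 3.4.** *Fix $L\ge1$, $5/3<\kappa<8/3$ and $\varepsilon>0$, and consider the alternating network with $L$ wide layers.*

*(a) Some verifier achieves $V\ge(1-o(1))\min\{\operatorname{rad},d^{\gamma_L-\varepsilon}\}$ with high probability.*

*(b) Under Assumption 3.1, every verifier has $V\le d^{\gamma_L+\varepsilon}$ with high probability.*

The exponent $\gamma_L$ changes sign at
$$\kappa_L=\frac{5-(5/9)^{L-1}}{3-(5/9)^{L-1}},\qquad\kappa_1=2,\quad\kappa_2=\frac{20}{11},\quad\kappa_3=\frac{190}{109},\quad\kappa_L\downarrow\frac53.$$
Below $\kappa_L$ the true radius can be certified. Above it, under the assumption and within the stated range, every verifier loses a power of $d$. Both theorems are proved in Appendix B.

## A Deferred Proof from Section 2

We prove Lemma 2.2.

**The test.** Fix a polynomial-size family of sets $T\subseteq[\nu]$ whose membership indicators are unbiased and pairwise independent. For each $T$, let $X$ and $Y$ consist of the columns of $G$ inside and outside $T$. Let $A=XX^\top$ and $B=YY^\top$, and let $A^\circ,B^\circ$ be their off-diagonal parts. Define an $n^2\times n^2$ matrix by
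$$M_{(i,i'),(j,j')}=B_{ij}A_{ji'}B_{i'j'}A_{j'i}$$
when the four indices are distinct, and zero otherwise.

The test checks that all entries of $G$ are $\lesssim1$ in absolute value and that $\|G\|^2\lesssim n$. For every $T$, it also checks that
$$|A^\circ_{ij}|,\ |B^\circ_{ij}|\lesssim\sqrt\nu\quad\text{for all }i,j,\qquad\|M\|\lesssim n(n+\nu^2).\tag{9}$$
These conditions imply $A_{ii},B_{ii}\lesssim\nu$ and $\|A^\circ\|\lesssim n$.

**Soundness.** Let $s=|S|$ and $\lambda=\|G_S\|^2$. The diagonal entries of $G_S^\top G_S$ are $\lesssim s$. Its off-diagonal part is four times the average over $T$ of its $T\times T^c$ block, padded with zeros. Hence
$$\lambda\lesssim s+\max_T\|X_S^\top Y_S\|.$$
Separating the diagonal of $B$ gives
$$\|X_S^\top Y_S\|^2=\|X_S^\top B_{SS}X_S\|\lesssim\nu\lambda+\sqrt F,$$
where
$$F=\|X_S^\top B^\circ_{SS}X_S\|_F^2=\sum_{i,j,i',j'\in S}B^\circ_{ij}A_{ji'}B^\circ_{i'j'}A_{j'i}.$$
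We split this sum into four parts.

- The terms in which both $A$ factors are diagonal contribute $\sum_{i,j\in S}A_{ii}A_{jj}(B^\circ_{ij})^2\lesssim s^2\nu^3$.
- The terms with exactly one diagonal $A$ factor contribute $2\sum_{i\in S}A_{ii}\,q_i^\top A^\circ_{SS}q_i$, where $q_i=(B^\circ_{ij})_{j\in S}$. Since $\|q_i\|^2\lesssim s\nu$, this is $\lesssim s^2n\nu^2$.
- Among the remaining terms, at most $2s^3$ have $i=i'$ or $j=j'$. They contribute $\lesssim s^3\nu^2$.
- The terms with distinct indices form the quadratic form of $M$ at $\mathbf 1_S\otimes\mathbf 1_S$. They contribute at most $s^2\|M\|$.

As $s,\nu\le n$, we get $F\lesssim s^2n(n+\nu^2)$. Therefore $\lambda^2\lesssim\nu\lambda+s(n+\nu\sqrt n)$, which gives the claimed bound.

**A gaussian matrix passes.** Apart from the bound on $\|M\|$, the conditions follow from gaussian tail bounds and Lemma C.1(a). All estimates below hold with overwhelming probability.

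Take a polynomial-size, 4-wise independent family of uniform colorings $[n]=I\sqcup J\sqcup J'$. Then $M$ is $81$ times the average of its restrictions to rows $I\times I$ and columns $J\times J'$. By a union bound, it suffices to bound one such restriction.

Write $x_i,y_i$ for the rows of $X,Y$, and condition on those indexed by $I$. For $j\in J$ and $j'\in J'$, define vectors indexed by $I\times I$:
$$g_j(i,i')=\langle y_i,y_j\rangle\langle x_{i'},x_j\rangle,\qquad g'_{j'}(i,i')=\langle x_i,x_{j'}\rangle\langle y_{i'},y_{j'}\rangle.$$
These vectors are independent, and their entries are $\lesssim\nu$ in absolute value. Their second moment matrices are
$$\Sigma=B_{II}\otimes A_{II},\qquad\Sigma'=A_{II}\otimes B_{II},$$
both of norm $\lesssim n^2$.

Let $\circ$ denote the entrywise product. The matrix $A\circ B$ is the Gram matrix of the independent isotropic vectors $x_i\otimes y_i$, whose squared norms are $\lesssim\nu^2$. Lemma C.1(b) gives $\|A\circ B\|\lesssim n+\nu^2$. Consequently,
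$$\|\Sigma\circ\Sigma'\|=\|A_{II}\circ B_{II}\|^2\lesssim(n+\nu^2)^2.$$

Put $\Gamma=\sum_jg_jg_j^\top$ and $\Gamma'=\sum_{j'}g'_{j'}g_{j'}'^\top$. The restriction of $M$ has columns $g_j\circ g'_{j'}$, with the rows $i=i'$ set to zero. Its squared norm is therefore at most $\|\Gamma\circ\Gamma'\|$.

For a fixed positive semidefinite $Q$, we have $Q\circ\Gamma=\sum_j\operatorname{diag}(g_j)\,Q\operatorname{diag}(g_j)$. Lemma C.1(b) thus gives
$$\|Q\circ\Gamma\|\lesssim n\|Q\circ\Sigma\|+\nu^2\|Q\|,$$
and likewise for $\Gamma'$ and $\Sigma'$. Apply the latter with $Q$ the all-ones matrix, and then with $Q=\Sigma$:
$$\|\Gamma'\|\lesssim n^3+\nu^2n^2,\qquad\|\Sigma\circ\Gamma'\|\lesssim n(n+\nu^2)^2+\nu^2n^2.$$
Finally, condition on $\Gamma'$ and take $Q=\Gamma'$:
$$\|\Gamma\circ\Gamma'\|\lesssim n\|\Sigma\circ\Gamma'\|+\nu^2\|\Gamma'\|\lesssim n^2(n+\nu^2)^2.$$
This proves (9). ∎

## B Proofs of Theorems 3.3 and 3.4

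Here $a\ll b$ means $a\le d^{-c}b$ for a constant $c>0$. The notation $\Theta(b)$ denotes a positive quantity within constant factors of $b$. We suppress integer rounding.

The sequence $\gamma_s$ is strictly decreasing, and
$$\gamma_1=\frac12-\frac\kappa4,\qquad\gamma_{s-1}=\frac95\gamma_s+\frac{3\kappa}{10}-\frac12.\tag{10}$$

### B.1 Proof of Theorem 3.4(a)

Apply Proposition 2.5 with initial radius $d^{\gamma_L-\varepsilon}$. For $\rho\le d^{\gamma_1}\le d^{1/12}$, a narrow layer has $\Phi_{d,d}(\rho)\le3\rho$. In a wide layer, the ratio of the third term of $\Phi_{k,d}(\rho)$ to the second is $(\rho k/d^{5/2})^{1/5}$. This is at most one because $\kappa<8/3$.

By (10) and induction, the radius entering the $t$-th wide layer is $O(d^{\gamma_{L-t+1}-\varepsilon})$. Every radius appearing in $\mathcal E$ is therefore $O(d^{\gamma_1-\varepsilon})$, and $\mathcal E=O(d^{-1/18}+d^{-2\varepsilon})$. ∎

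### B.2 Modifying Inactive Neurons

For each lower bound, we construct a network that is indistinguishable from the gaussian one and has $\operatorname{rad}\le\rho_0$ with high probability. A verifier must then output $V\le\rho_0$ with high probability on this network, and hence also on the gaussian network.

Begin by sampling a gaussian network and conditioning on $\mathcal F$. *Block $t$* consists of $W_{2t-1}$ and $W_{2t}$. For a neuron $j$ in its wide layer, write $z_j=z_{2t-1,j}$ and
$$w_j=\sqrt d\,P_{2t-2}W_{2t-1}^\top\mathbf e_j,\qquad v_j=\sqrt k\,W_{2t}\mathbf e_j.$$
By (2), for neurons with $z_j<0$, the vectors $w_j\sim\mathcal N(0,P_{2t-2})$ and $v_j\sim\mathcal N(0,I)$ are independent of one another and of the other weights. We alter only these vectors, and only for $j$ in a set $B_t$ of inactive neurons determined by $\mathcal F$. The forward pass at $x$ is therefore unchanged.

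For $0\le t<L$, use $\mathcal F$ to choose a matrix $E_t$ with at most $d/8$ orthonormal columns in $h_{2t}^\perp$. For $t\ge1$, require the columns to be supported on the $\lfloor d/4\rfloor$ largest coordinates of $z_{2t}$. With high probability, all those coordinates exceed a positive constant.

Each construction has secrets $u_t$ and directions $a_t=E_tu_t$, with $\|a_t\|\le1$ and $\|a_t\|=\Theta(1)$ with high probability. Given $\mathcal F$ and the secrets, the blocks remain independent.

We will choose radii $\rho_0\ll\rho_1\ll\cdots\ll\rho_{L-1}\ll\sqrt d$, now indexed by blocks, and put $\theta_t=\rho_{t-1}/\sqrt d$. For $y=x+\rho_0a_0$, we show inductively that, with high probability,
$$\delta_{2t}=c_t\rho_ta_t+\xi_t,\qquad c_t=\Theta(1),\qquad\|\xi_t\|\lesssim\rho_{t-1}.\tag{11}$$
The induction starts with $c_0=1$ and $\xi_0=0$. The contribution of $B_t$ to $\Delta_{2t}$ is
$$Z_t=\frac1{\sqrt k}\sum_{j\in B_t}v_j\,\sigma\big((1+\alpha_{2t-2})z_j+X_j\big),\qquad X_j=\frac{\langle w_j,\delta_{2t-2}\rangle}{\sqrt d}.$$

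**Lemma B.1.** *Suppose (11) holds for $t-1$. Then $\alpha_{2t-2}=o(1)$, and with high probability the following implications hold.*

*(a) If $t<L$, $\rho_t\|a_t\|_\infty=o(1)$, and $\|Z_t-c\rho_ta_t\|\lesssim\rho_{t-1}$ for some $c=\Theta(1)$, then (11) holds for $t$.*

*(b) If $t=L$ and $-\operatorname{sign}(f(x))Z_L\gg1$, then $\operatorname{rad}\le\rho_0$.*

*Proof.* We have $|\alpha_{2t-2}|=O(\theta_t)$. The neurons outside $B_t$ keep the law (2). The change in their outputs therefore has norm $\lesssim\theta_t\sqrt k$, and it is independent of their outgoing weights. Applying (2) again gives
$$\|\Delta_{2t}-Z_t\|\lesssim\theta_t\sqrt{d_{2t}}.$$
For $t=L$ this is $o(1)$, which proves (b) because $|f(x)|\le\log d$.

For $t<L$ the bound is $\rho_{t-1}$. The support condition on $E_t$ gives $\sigma(z_{2t}+c\rho_ta_t)=h_{2t}+c\rho_ta_t$. Part (a) follows because $\sigma$ is 1-Lipschitz. ∎

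### B.3 Amplifiers from Sparse Vectors

**Proposition B.2.** *Let $\rho_0$, $N_t\ge1$ and $p_t$, for $t\in[L]$, be fixed powers of $d$. Define*
$$\rho_t=\rho_{t-1}\frac{N_t}{\sqrt{dk}},\qquad\tau_t=\frac{\rho_{t-1}}{\sqrt{dp_t}}.$$
*Suppose that, for every $t$,*
$$d^{-1/2}\ll p_t\ll1,\qquad N_t\ll(dp_t)^2,\qquad N_t/k\ll\tau_t\ll1.$$
*Suppose also that $N_t\gg\sqrt{dk}$ for $t<L$, and that $N_Lp_L\tau_L\gg\sqrt k$. Under Assumption 3.1 for these sparsities, every verifier has $V\le\rho_0$ with high probability.*

*Proof.* Give each $E_t$ exactly $\lfloor d/8\rfloor$ columns, and put $n=L\lfloor d/8\rfloor$. Take one sparse vector instance in dimension $n$, with $N_t$ samples of sparsity $p_t$ for each $t$. The first two displayed conditions place it within Assumption 3.1. Cut each sample into $L$ equal segments $Y^0,\dots,Y^{L-1}$, and cut the secret into $u_0,\dots,u_{L-1}$. With high probability, $\|a_t\|^2=1/L+o(1)$ and $\|a_t\|_\infty\lesssim d^{-1/2}$.

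Let $B_t=\{j:-2\tau_t\le z_j\le-\tau_t\}$. With high probability it has $\Theta(\tau_tk)\gg N_t$ elements. We modify the blocks as follows.

- For $t<L$, assign the $N_t$ samples to the first $N_t$ neurons of $B_t$. Replace $(E_{t-1}^\top w_j,\,E_t^\top v_j)$ by $(Y_j^{t-1},Y_j^t)$.
- For $t=L$, use the first $N_L$ neurons of $B_L$ with $-\operatorname{sign}(f(x))v_j\ge1$. Replace only $E_{L-1}^\top w_j$, by $Y_j^{L-1}$.

If there are too few suitable neurons, which has probability $o(1)$, change nothing. Standard gaussian samples leave the law of the network exactly unchanged. So planted samples produce a network indistinguishable from the gaussian one.

Now use planted samples, and suppose (11) holds for $t-1$. Condition on $\mathcal F$, the secret, the earlier blocks and the labels $b_j$. A neuron of $B_t$ with no sample, or with $b_j=0$, has $|X_j|\lesssim\theta_t\ll\tau_t$ with overwhelming probability. It therefore stays inactive. With high probability, $\Theta(N_tp_t)$ neurons have $b_j=1$. For these, the $X_j$ are independent centered gaussians of variance $\Theta(\tau_t^2)$.

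Suppose first that $t<L$. For a neuron with $b_j=1$,
$$\operatorname{Cov}(v_j,X_j)=\frac{1/p_t-1}2\cdot\frac{\langle a_{t-1},\delta_{2t-2}\rangle}{\sqrt d}\,a_t=\Theta(\theta_t/p_t)\,a_t.$$
By gaussian integration by parts, the mean of its summand is this covariance times the probability that it switches on. That probability is $\Theta(1)$, so
$$\mathbb EZ_t=\Theta(N_t\theta_t/\sqrt k)\,a_t=\Theta(\rho_t)\,a_t.$$
Each summand has second moment at most $(\mathbb E\|v_j\|^4\,\mathbb EX_j^4)^{1/2}=O(d\tau_t^2)$. Thus
$$\mathbb E\|Z_t-\mathbb EZ_t\|^2=O(N_tp_td\tau_t^2/k)=O(\rho_{t-1}^2),$$
where both moments refer to the sum over neurons with $b_j=1$. Chebyshev's inequality and Lemma B.1(a) give (11) for $t$.

For $t=L$, with high probability a constant fraction of the neurons with $b_j=1$ have $X_j\ge4\tau_L$, and so have output at least $\tau_L$. All selected outgoing weights have the desired sign and magnitude at least one. Therefore
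$$-\operatorname{sign}(f(x))Z_L\ge\Theta(N_Lp_L\tau_L/\sqrt k)\gg1,$$
and Lemma B.1(b) finishes the proof. ∎

*Proof of Theorem 3.3 for $\kappa<3$.* For small $\eta>0$, use the same parameters in every block:
$$N=d^{(1+\kappa)/2+\eta},\qquad p=d^{(\kappa-3)/4+\eta},\qquad\rho_0=d^{(5-3\kappa)/8+2\eta}.$$
Then $d^{-1/2}\ll p\ll1$ and $\sqrt{dk}\ll N\ll(dp)^2$. Also $\tau_t=d^{(t-1/2)\eta}N/k$.

Let $L$ be the first index with $\tau_L\ge d^{(1-\kappa)/4}$. Then every $\tau_t\le d^{(1-\kappa)/4+\eta}\ll1$, and $Np\tau_L/\sqrt k\ge d^{2\eta}$. Proposition B.2 applies, and it remains to take $2\eta<\varepsilon$. ∎

*Proof of Theorem 3.4(b).* Put $e_t=\gamma_{L-t+1}+\kappa-1/2$. Then $7/6<e_t\le e_L=3\kappa/4<2$. For small $\eta\in(0,\varepsilon)$, choose
$$N_t=d^{(2+4e_t)/5},\qquad p_t=d^{(2e_t-4)/5+\eta},\qquad\rho_0=d^{\gamma_L+\eta}.$$
We have $d^{-1/3}\le p_t\ll1$ and $(dp_t)^2=d^{2\eta}N_t$. By (10), for $t<L$,
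$$N_t/\sqrt{dk}=d^{\gamma_{L-t}-\gamma_{L-t+1}}\gg1.$$
Hence $\rho_{t-1}=d^{\gamma_{L-t+1}+\eta}$, and
$$\tau_t=d^{\eta/2}N_t/k\le d^{(2-2\kappa)/5+\eta/2}\ll1.$$
Finally, $N_Lp_L\tau_L/\sqrt k=d^{2e_L-3\kappa/2+3\eta/2}=d^{3\eta/2}$. Proposition B.2 applies. ∎

### B.4 Proof of Theorem 3.3 for $\kappa\ge3$

For small $\eta\in(0,\varepsilon/8)$, set
$$n=d^\eta,\qquad\rho_0=d^{1-\kappa/2+8\eta},\qquad\rho_t=\rho_{t-1}^2\frac{\sqrt k}{dn^3}=d^{1-\kappa/2+(3+5\cdot2^t)\eta}.$$
Choose $\eta$ so that none of these exponents is zero and $\rho_0\ll1$. Let $L$ be the first index with $\rho_L\gg1$. Then $\rho_{L-1}\ll1$, and $\rho_t/\rho_{t-1}\ge n^5$ for all $t$.

Give each $E_t$ exactly $n$ columns. Draw $u_0,\dots,u_{L-1}$ independently and uniformly from $\mathbb S^{n-1}$, and put $a_L=-\operatorname{sign}f(x)$. Let $B_t=\{j:-\theta_t/n^2\le z_j<0\}$. With high probability, $|B_t|=\Theta(\theta_tk/n^2)\gg n^2$.

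For each $j\in B_t$, take a continuous LWE sample $(g_j,\phi_j)$ with secret $u_{t-1}$, and draw a sign $s_j$ with conditional mean $-\cos\phi_j$. Replace $E_{t-1}^\top w_j$ by $g_j$, and replace $\langle v_j,a_t\rangle$ by $s_j|\langle v_j,a_t\rangle|$.

**Indistinguishability.** With uniform phases, this operation preserves the law of the block. Make the phases uniform one block at a time, in the order $1,\dots,L$. When block $t$ is reached, $u_{t-1}$ is no longer used anywhere except as the secret of its samples. A reduction can draw all later secrets itself. So each step is indistinguishable by Assumption 3.2.

**Amplification.** Suppose (11) holds for $t-1$, and condition on $\mathcal F$, the secrets and the earlier blocks. We have $\|\xi_{t-1}\|\lesssim\rho_{t-1}n^{-5}$. So with overwhelming probability, every neuron $j\in B_t$ has output
$$c_{t-1}\theta_t\,\sigma(\langle g_j,u_{t-1}\rangle)+O(\theta_t/n^2).$$
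Let $\omega=\sqrt{8\pi n}$, and let $\varphi$ be the standard normal density. Three integrations by parts give
$$\int_0^\infty\cos(\omega s)\,s\varphi(s)\,ds=-\varphi(0)\,\omega^{-2}+O(\omega^{-3}).$$
Averaging over the phase noise multiplies this by $e^{-1/2}$. The independent variables $s_j|\langle v_j,a_t\rangle|\,\sigma(\langle g_j,u_{t-1}\rangle)$ therefore have mean $\Theta(1/n)$ and variance $O(1)$. Since $|B_t|\gg n^2$, Chebyshev's inequality gives, with high probability,
$$\langle Z_t,a_t\rangle=\Theta\Big(\frac{\theta_t|B_t|}{n\sqrt k}\Big)=\Theta(\rho_t).$$
The components of the $v_j$ orthogonal to $a_t$ are gaussian and independent of the outputs. They contribute a vector of norm $\lesssim\theta_t\sqrt{d|B_t|/k}\le\rho_{t-1}$. Lemma B.1 now completes the induction and gives $\operatorname{rad}\le\rho_0\le d^\varepsilon R$. ∎

## C Miscellaneous Results

**Lemma C.1.** *(a) [Ver18] A standard gaussian $a\times b$ matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-2e^{-ct^2}$, for an absolute constant $c>0$.*

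*(b) [Tro12] Let $H_j$ be independent positive semidefinite $D\times D$ matrices with $\|H_j\|\le b$, and let $\mu=\|\sum_j\mathbb EH_j\|$. For $t\ge\mu$,*
$$\mathbb P\Big(\Big\|\sum_jH_j\Big\|\ge t\Big)\le D(e\mu/t)^{t/b}.$$

We use (b) in the form $\|\sum_jH_j\|\lesssim\mu+b$ with overwhelming probability. It suffices that $\|H_j\|\lesssim b$ with overwhelming probability, since truncating a positive semidefinite summand only decreases its mean.

The next lemma is the standard contraction argument.

**Lemma C.2.** *For fixed $t>0$, $\mathbb P(\operatorname{rad}<t)\le C\sqrt t+o(1)$, where $C$ depends only on $\ell$.*

*Proof.* Let $w(K)=\mathbb E\sup_{v\in K}\langle g,v\rangle$ denote gaussian width. The ball of radius $t$ around $x$ has width at most $t\sqrt d$. Conditioning on $g$ shows that $\mathbb Ew(W_iK)\le\sqrt{d_i/d_{i-1}}\,w(K)$. The Sudakov–Fernique inequality [Ver18] gives $w(\sigma(K))\le w(K)$.

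Thus $\mathbb E\sup_y(f(y)-f(x))\le t$, with the supremum over the ball. By symmetry, $\mathbb E\sup_y|f(y)-f(x)|\le2t$. This supremum exceeds $\sqrt t$ with probability at most $2\sqrt t$. Finally, $f(x)$ converges in law to $\mathcal N(0,2^{-\ell})$. ∎

**Lemma C.3.** *In the setting of Assumption 3.1, every polynomial $q$ of degree $D\le n^{\eta/3}$ satisfies*
$$|\mathbb E_{\mathrm{planted}}q-\mathbb E_{\mathrm{gaussian}}q|=o\big(\sqrt{\operatorname{Var}_{\mathrm{gaussian}}q}\big).$$

*Proof.* Let $c_{j,a}$ be the mean of the normalized Hermite polynomial of degree $a$ at $\langle Y_j,u\rangle$. The odd coefficients vanish, and
$$c_{j,2a}^2=\binom{2a}a4^{-a}\Big(\mathbb E\big[2^{-a}(b_j/p_j-1)^a\big]\Big)^2.$$
So $c_{j,2}=0$, and $c_{j,2a}^2\le p_j^{2-2a}$ for $a\ge2$.

Expand the planted law in the orthonormal Hermite basis. The sum of its squared coefficients up to degree $D$ is
$$\mathbb E_{u,u'}\Big[\prod_j\sum_ac_{j,2a}^2\langle u,u'\rangle^{2a}\Big]_{\le D},$$
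where $u,u'$ are independent secrets and the brackets truncate the degree in $\langle u,u'\rangle$. For $2a\le D$ we have $\mathbb E\langle u,u'\rangle^{2a}\le(D/n)^a$. Since $D\le np_j^2/2$ for large $n$, the sum is at most
$$\prod_j\Big(1+\sum_{a\ge2}p_j^{2-2a}(D/n)^a\Big)\le\exp\Big(\frac{2D^2}{n^2}\sum_jp_j^{-2}\Big)=1+o(1).$$
The constant coefficient contributes $1$, so Cauchy–Schwarz gives the claim. ∎
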